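# Reconstructing Thick Polyhedral Spaces from Noisy Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the reconstruction of a space of mixed dimension from noisy intrinsic distances. The unknown space is a finite connected piecewise Euclidean complex of dimension at most $d$, whose simplices have edges at most $b$ and altitudes at least $\theta b$. The input is an $n$-point metric space that approximates it with error $\varepsilon$ at distances up to $b$. Given these parameters, and provided $\varepsilon/b$ is below a threshold depending only on $d$ and $\theta$, our algorithm uses $O_d(n^4\log n)$ operations and returns a homeomorphic piecewise Euclidean complex. The homeomorphism has bi-Lipschitz constant $1+C(d,\theta)(\varepsilon/b)^{\alpha(d)}$. No embedding, manifold structure, curvature bound or degree bound is assumed. The proof includes a Gromov-Hausdorff stability theorem for such complexes, and extends to simplices with Lipschitz Riemannian metrics.

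**Keywords:** Reconstruction, stratified space, polyhedral space, Gromov-Hausdorff stability

## 1. INTRODUCTION

### Motivation

Geometric data often mixes dimensions. Sheets meet along curves, filaments run into solid regions, and configuration spaces branch where contacts change. Often the data also has no useful coordinates, and only approximate distances between nearby samples are known. Aanjaneya, Chazal, Chen, Glisse, Guibas and Morozov [1] showed that such distances suffice to recover the topology and the metric of a graph. They proposed stratified spaces of higher dimension as the next goal.

Their method locates the singular points by counting components of small spherical shells. Two obstacles appear in higher dimension. First, the homology of a shell no longer determines the local topology. Second, metric singularities can be arbitrarily faint. A vertex of total angle $2\pi+\eta$ on a surface is invisible when $\eta$ is below the noise level, and in dimension three many invisible singular edges can merge into a visible one. Any threshold therefore cuts the singular set in arbitrary places.

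### Reconstruction Problem

We keep the noise model of [1], and replace the graph by a complex $X$ of Euclidean simplices of bounded shape. The simplices may have different dimensions, and any number of them may share a face. From a finite metric space close to $X$, we want a simplicial complex with edge lengths that is homeomorphic and almost isometric to $X$.

### Results

We solve this problem in polynomial time in every fixed dimension, when the noise is below a threshold determined by the dimension and by the size and shape of the simplices (Theorems 1 and 2). The algorithm never decides which points are singular. It only tests whether a ball looks like a *cone* about its center, which is true at vertices and at flat points alike. It covers the data with such balls and returns the nerve of their power diagram.

Correctness rests on a stability theorem: two complexes of bounded dimension and simplex shape that are Gromov-Hausdorff close are homeomorphic by a map that is almost an isometry (Theorem 3). We then treat curved simplices (Theorem 4). We also show that the distortion, which is linear in the noise for graphs, can be forced to be of order $\sqrt\varepsilon$ in dimension two (Theorem 5).

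### Related Work

For graphs, [1] was followed by statistical bounds [17] and by Reeb graph approximations [7]. For smooth manifolds without boundary, Fefferman et al. [13] recover the diffeomorphism type and the metric from noisy intrinsic distances, and Boissonnat et al. [3] triangulate a submanifold from Euclidean distances. In their own settings, [1] and [13] have better rates than ours.

For singular spaces there are guarantees on homotopy type [6, 23], on the grouping of samples into strata [2], and on stratified homotopy type [19]. Bokor Bleile [4] recovers linearly embedded 2-complexes from Euclidean samples, under angle conditions that keep every singularity visible. We know of no earlier algorithm that recovers the homeomorphism type of a non-manifold space of dimension two or more from noisy intrinsic distances. Stability theorems are known under curvature bounds [14, 15, 22]. Our complexes need have no such bound, above or below.

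The closest geometric work is by Lebedeva and Petrunin [16], who prove that a compact length space with conical neighborhoods is polyhedral. They use conical balls, their power diagram, and compositions of homotheties, and we take these tools from them. Their argument concerns exact distances, and it avoids proving that the nerve maps onto the space. We prove that the nerve itself approximates the space, with noise.

We also use protecting balls [9], witness complexes [10], sliver removal by weights [8], and the mixed complex [11]. The stability proof follows the pattern of induction over strata and coning found in [20], with a Euclidean smoothing step in the manner of [21].

## 2. PRELIMINARIES

We write $|xy|$ or $|x,y|$ for distance, and $B(x,r)$ for a closed ball.

*Definition 1* ([1]). A correspondence between metric spaces $X$ and $Y$ is a relation in which every point of either space has a *partner* in the other. It is an *$(\varepsilon,R)$-correspondence* if, for any two pairs of partners $(x,y)$ and $(x',y')$,
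$$\min(|xx'|,|yy'|)\le R\ \Longrightarrow\ \big||xx'|-|yy'|\big|\le\varepsilon .$$
Then $Y$ is an *$(\varepsilon,R)$-approximation* of $X$.

*Definition 2.* A *Euclidean complex* is a finite connected simplicial complex, other than a point, whose edge lengths make each simplex a nondegenerate Euclidean simplex. It carries the shortest path metric. It is *$(\theta,b)$-thick* if all edges are at most $b$ and all altitudes of simplices are at least $\theta b$. The altitude of an edge is its length. We say *$\theta$-thick* when $b=1$.

Fix $d\ge1$ and $\theta\in(0,1]$. All complexes have dimension at most $d$. A *constant* is a number between $(\theta/2)^A$ and $(2/\theta)^A$, where $A$ depends only on $d$. The letters $c,C$ and the notation $O(\cdot)$ refer to such constants.

In a $\theta$-thick complex, each barycentric coordinate $\lambda_v$ is $1/\theta$-Lipschitz. A segment inside a simplex has length at most half the $\ell^1$ distance between the coordinates of its ends.

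*Definition 3.* Let $\sigma$ be a $k$-simplex of a $\theta$-thick complex. For each simplex containing $\sigma$, take the part of its affine hull where $\lambda_v\ge0$ for all $v\notin\sigma$. Gluing these cells gives a path metric space $T_\sigma$, called a *model of rank $k$*.

The model is a metric product $\mathbb R^k\times Z$, where $Z$ is a Euclidean cone [5, Chapter I.7]. Its *axis* is $\mathbb R^k\times\{0\}$, and its origin is $o=(0,0)$. Translations along the axis are isometries, and there are homotheties $H_p^t$ of every ratio $t\ge0$ about each point $p$ of the axis. By the law of cosines, a homothety about the apex $p$ of any Euclidean cone satisfies Stewart's identity
$$|x,H^t_py|^2=\mathrm{St}_p(x,y,t):=t|xy|^2+(1-t)|xp|^2-t(1-t)|py|^2. \tag{1}$$

**Lemma 1.** *Let $X$ be $\theta$-thick, and put $c_0=\theta/(4d+4)$.*

*(a) If $\lambda_v(x)>2r/\theta$ for all $v\in\sigma$, then $B(x,r)$ is isometric to the corresponding ball of $T_\sigma$. In particular, every ball of radius $c_0$ is isometric to a ball in a model.*

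*(b) In a model of rank $k$, if $x$ is at distance $\rho>0$ from the axis, then $B(x,c_0\rho)$ is isometric to a ball in a model of rank $k+1$.*

*(c) For $0<r\le1$, both $X$ and any model can be covered by sets of diameter at most $r$, in $d+2$ colors, so that distinct sets of one color are at distance at least $cr$.*

*Proof.* (a) The subsets of $X$ and $T_\sigma$ where $\lambda_v>0$ for all $v\in\sigma$ coincide, with the same path lengths. They contain $B(x,2r)$, and hence all shortest paths between points of $B(x,r)$. For the second statement, some coordinate is at least $1/(d+1)$.

(b) Some $v\notin\sigma$ has $\lambda_v(x)\ge\rho/d$. Argue as in (a) with the subsets $\{\lambda_v>0\}$ of $T_\sigma$ and $T_{\sigma\cup v}$.

(c) Suppose the coordinates of $x$ and $y$ differ by at most $\ell<1/(d+1)$. Then their smallest cells share a vertex. Transfer to that vertex the coordinates of $x$ at all unshared vertices. The resulting point lies in both cells, so $|xy|=O(\ell)$.

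Now take $d+2$ cubical grids in coordinate space, the $i$th having walls at $\ell(\mathbb Z+\frac{i+1/2}{d+2})$. A real number is within $\ell/(4d+8)$ of a wall of at most one grid, and $0$ is that close to none. A point has at most $d+1$ nonzero coordinates, so it is farther than this from all walls of some grid $i$. Group such points by their cubes, give the groups color $i$, and take $\ell=cr$. □

**Lemma 2.** *Let $X$ be $\theta$-thick, $|xy|\le2$, and $0<s\le c$. Then $x$ and $y$ are joined by $O(s^{-d})$ segments, each inside a simplex, of total length at most $|xy|+O(s)$.*

*Proof.* Take $c=\theta/(100(d+1))$ and fix a shortest path. A *$k$-arc* is a subarc of length at most $cs^k$ containing a point at which all vertices of some $k$-simplex $\sigma$ have coordinate at least $s^k/(d+1)$. The path splits into $O(1)$ 0-arcs.

On a $k$-arc, consider the points whose coordinates outside $\sigma$ sum to at most $s^{k+1}$. If there are any, join the first and the last to $\sigma$ by segments of length at most $s^{k+1}$, and join the two new ends by a segment in $\sigma$. This last segment is a shortest path, by Lemma 1(a). Substituting these three segments adds at most $4s^{k+1}$ to the length.

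At every remaining point of the arc, some further vertex has coordinate at least $s^{k+1}/(d+1)$. The remainder therefore splits into $O(1/s)$ $(k+1)$-arcs, and it is empty if $k=d$. There are $O(s^{-k})$ $k$-arcs in all, which gives both bounds. □

We shall compute with formal linear combinations of points. If $\xi=\sum\xi_uu$ has coefficient sum zero, put
$$Q(\xi)=-\tfrac12\sum_{u,v}\xi_u\xi_v|uv|^2,\qquad \|\xi\|=\sum_u|\xi_u|.$$
Let $Q(\cdot,\cdot)$ be the associated bilinear form. In Euclidean space, $Q(\xi)$ is the squared length of the vector $\xi$. In any space, $Q(u-v)=|uv|^2$ and
$$2Q(x-x',\xi)=\sum_u\xi_u\big(|x'u|^2-|xu|^2\big). \tag{2}$$
Like every quadratic form, $Q$ satisfies Stewart's identity. For combinations $\mu,\mu'$ of sum one,
$$Q(\mu'-t\mu-(1-t)p)=tQ(\mu'-\mu)+(1-t)Q(\mu'-p)-t(1-t)Q(\mu-p). \tag{3}$$

## 3. PROBLEM DEFINITION

Let $X$ be an unknown $(\theta,b)$-thick complex of dimension at most $d$. We are given $d,\theta,b,\varepsilon$ and an $n$-point $(\varepsilon,b)$-approximation $Y$ of $X$. The correspondence is not given. We seek a Euclidean complex $K$ for which there is a homeomorphism $X\to K$ of small distortion.

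Thickness plays the role of the shortest edge length in [1]. Some such condition is needed, since a thin triangle cannot be told from a segment. We cannot ask for the original triangulation, since the metric does not determine it.

Running times count arithmetic operations, comparisons and square roots. In the algorithm and the proofs we rescale so that $b=1$.

## 4. OVERVIEW OF ALGORITHM AND GUARANTEES

The algorithm works at $d+1$ radii
$$\rho_j=\kappa^{j+1}\quad(0\le j\le d),\qquad \kappa=\frac{\theta}{500(d+1)},$$
and we write $\rho_*=\rho_d$. It also uses the constants
$$N=\big((d+1)50^d\big)^{d+1},\quad h=\frac{\rho_*^2}{10N},\quad \beta=\frac{(h^2/d)^d}{8d},\quad \gamma_0=\beta h,\quad \gamma=\frac{\beta\gamma_0}{100}.$$
Its first step tests identity (1) on the data.

*Definition 4.* A point $p\in Y$ is a *$\rho$-apex* if, for every $y\in Y$ and $t\in[0,\varepsilon^{-1/8}]$ with $\max(1,t)|py|\le20\rho$, some $y'\in B(p,21\rho)$ satisfies
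$$\big||xy'|^2-\mathrm{St}_p(x,y,t)\big|\le(1+t)^2\varepsilon\quad\text{for all }x\in B(p,20\rho).$$

The second step selects an ordered list of apices, called *sites*, and weights them so that no flat simplices arise. Let $Q_Y$ denote the form $Q$ computed in $Y$.

*Definition 5.* A single site is *fat*. Suppose $\sigma$ is a fat set of sites and $p$ comes after all of them. The *projection* of $p$ on $\sigma$ is the combination $a=\sum_{q\in\sigma}a_qq$ of sum one that minimizes $Q_Y(p-a)$. The set $\sigma\cup\{p\}$ is fat if $|\sigma|\le d$ and $Q_Y(p-a)\ge h^2$.

By induction, $Q_Y$ is positive definite on the sum-zero combinations of a fat set, so projections are well defined.

**Algorithm 1** Polyhedral Space Reconstruction

*Labeling points as apices*

1. For each $j$, choose a maximal $\rho_j/4$-separated set of $\rho_j$-apices. Its points $p$ are sites of radius $\rho_p=\rho_j$. A point chosen for several $j$ counts as several sites.
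2. Order the sites by decreasing radius. The *predecessors* of $p$ are the earlier sites $q$ with $|pq|\le3\rho_q$.

*Reconstructing the simplicial structure*

3. Process the sites $p$ in order. For each fat set $\sigma$ of predecessors, compute the projection $a$ of $p$ and the *critical value* $\sum_{q\in\sigma}a_q(w_q-|pq|^2)$. Choose the weight $w_p\in[\rho_p^2,2\rho_p^2]$ farthest from all critical values.
4. Define the *power* $\pi_p(y)=\min(0,|yp|^2-w_p)$ and the *excess* $e_p(y)=\pi_p(y)-\min_q\pi_q(y)$.
5. Let the simplices of $K$ be the nonempty subsets of the sets $\{p:e_p(y)\le\gamma\}$, for $y\in Y$.

*Reconstructing the metric*

6. Give each edge of $K$ the distance between its ends in $Y$.

**Theorem 1 (Topological Reconstruction).** *There is $A=A(d)$ such that, in the setting of Section 3, if $\varepsilon\le(\theta/2)^Ab$, then Algorithm 1 returns a Euclidean complex $K$ homeomorphic to $X$. It uses $O_d(n^4\log n)$ operations, and $K$ has at most $(2/\theta)^A$ times as many simplices as $X$.*

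**Theorem 2 (Metric Reconstruction).** *Under the same assumptions, the homeomorphism $\phi:X\to K$ can be chosen so that*
$$(1+\Delta)^{-1}|xx'|\le|\phi(x)\phi(x')|\le(1+\Delta)|xx'|\quad\text{for all }x,x'\in X,$$
*where $\Delta=C(\varepsilon/b)^\alpha$ and $\alpha>0$ depends only on $d$.*

Section 5 shows that $K$ is thick and approximates $X$. The homeomorphism then comes from the next result, which is proved in Appendix A.

**Theorem 3 (Stability).** *Let $X$ and $X'$ be $\theta$-thick complexes of dimension at most $d$ with a $(\delta,1)$-correspondence, where $\delta\le c$. Then there is a $(1+C\delta^{\alpha_0})$-bi-Lipschitz homeomorphism $X\to X'$ that sends each point within $C\delta^{\alpha_0}$ of its partners. The exponent $\alpha_0>0$ depends only on $d$.*

## 5. ANALYSIS AND PROOFS

Throughout this section, $\varepsilon$ is below a sufficiently small constant. We identify each site with a fixed partner in $X$. Distances, $Q$, powers and excesses are computed in $X$ unless we say otherwise. Each excess is 1-Lipschitz, and differs by at most $\varepsilon$ from its value at a partner in $Y$.

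### 5.1 Labeling points as apices

**Lemma 3.** *Every $x\in X$ is within $\rho_p/2$ of some site $p$. Hence $\min_p\pi_p(x)\le-\frac34\rho_*^2$.*

*Proof.* Put $a_j=60\kappa^{j+1}/\theta$. The largest coordinate of $x$ exceeds $a_0$, and at most $d$ others are nonzero. So for some $j\le d$ no coordinate lies in $(a_{j+1},a_j]$.

Let $\sigma$ consist of the vertices with coordinate above $a_j$. Transferring the other coordinates to a vertex of $\sigma$ gives $x'\in\sigma$ with $|xx'|\le da_{j+1}\le\rho_j/8$. By Lemma 1(a), $B(x',25\rho_j)$ is a ball about an axis point of $T_\sigma$, so (1) holds there with apex $x'$.

Passing to partners changes each squared distance in (1) by at most $\varepsilon/5$. The coefficients have total size at most $2(1+t)^2$. Any partner of $x'$ is therefore a $\rho_j$-apex, and so lies within $\rho_j/4$ of a site of radius $\rho_j$. □

Conversely, Definition 4 transfers to $X$. For a site $p$, a ratio $t\le\varepsilon^{-1/8}$, and $y\in X$ with $\max(1,t)|py|\le10\rho_p$, we fix a point $H_p^ty\in X$ such that
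$$|x,H_p^ty|^2=\mathrm{St}_p(x,y,t)+O((1+t)^2\varepsilon)\quad\text{for all }x\in B(p,15\rho_p). \tag{4}$$
We take $H_p^1y=y$ and $H_p^0y=p$, and call $x$ the *viewpoint*. The viewpoints $p$ and $y$ give $|p,H^t_py|^2=t^2|py|^2$ and $|y,H^t_py|^2=(1-t)^2|py|^2$, up to the same error. Substituting into (4) once more gives, for $t\le1$ and whenever the terms are defined,
$$|H_p^ty,H_p^ty'|=t|yy'|+O(\sqrt\varepsilon),\qquad |y,H_p^tH_p^{1/t}y|=O(\sqrt{\varepsilon/t}). \tag{5}$$

Composing these maps produces barycenters. A set $S$ of sites is a *cluster at $x_0$* if $|x_0p|\le4\rho_p$ for all $p\in S$. If $|S|\le d+2$, call a combination
$$\mu=ay+\sum_{p\in S}a_pp$$
of sum one *admissible* if $|x_0y|\le\rho_*$, and either all coefficients are nonnegative or $\sum|a_p|\le\rho_*$.

List $S$ as $p_1,\dots,p_m$ in the reverse of the site order, so that radii do not decrease. Let $t_j$ be the ratio of $a+\sum_{i<j}a_{p_i}$ to $a+\sum_{i\le j}a_{p_i}$, with $0/0=1$. Starting from $y_0=\mu_0=y$, put
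$$y_j=H_{p_j}^{t_j}y_{j-1},\qquad \mu_j=t_j\mu_{j-1}+(1-t_j)p_j .$$
Then $\mu_m=\mu$, and we define the *barycenter* $[\mu]=y_m$. It does not depend on $x_0$ or on sites with coefficient zero.

These points are defined because $|x_0y_j|\le5\rho_{p_j}$, so that $y_{j-1},y_j\in B(p_j,9\rho_{p_j})$. For nonnegative coefficients this follows by induction from (4) with viewpoint $x_0$. In the other case $|1-t_j|\le2|a_{p_j}|$, and the total displacement is less than $\rho_*$.

**Lemma 4.** *If $\mu$ and $\mu'$ are admissible for the same $S$ and $x_0$, then*
$$\big|[\mu],[\mu']\big|^2=Q(\mu-\mu')+O(\varepsilon).$$

*Proof.* We first show that (4) holds for step $j$ with viewpoint $p_i$, for $i>j$, even though $p_i$ may be far outside $B(p_j,15\rho_{p_j})$. Let $q=H_{p_i}^{1-\rho_*}x_0$, so that $|qx_0|\le\rho_*$. For $z\in\{y_{j-1},y_j,p_j\}$, identity (4) at $p_i$ gives
$$\rho_*|zp_i|^2=|zq|^2-(1-\rho_*)|zx_0|^2+E+O(\varepsilon),$$
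with $E$ independent of $z$.

Apply the functional $F\mapsto F(y_j)-t_jF(y_{j-1})-(1-t_j)F(p_j)$. It annihilates $E$. Since $q$ and $x_0$ are valid viewpoints for $p_j$, it sends both $|\cdot q|^2$ and $|\cdot x_0|^2$ to $-t_j(1-t_j)|p_jy_{j-1}|^2+O(\varepsilon)$. It therefore does the same to $|\cdot p_i|^2$, as claimed.

Comparing with (3), induction on $j$ now gives $|y_jp_i|^2=Q(\mu_j-p_i)+O(\varepsilon)$ for $i>j$, and likewise for $\mu'$.

Finally, apply (4) to $y_j$ and then to $y_j'$. This expresses $|y_jy'_j|^2$, up to $O(\varepsilon)$, as a linear combination of $|y_{j-1}y'_{j-1}|^2$, $|y_{j-1}p_j|^2$ and $|y'_{j-1}p_j|^2$. By (3), $Q(\mu_j-\mu'_j)$ obeys the same recursion. □

Lemma 4 lets us translate points. Suppose $|x_0y|\le\rho_*/2$, and let $\xi$ be a sum-zero combination of $S$ with $\|\xi\|\le\rho_*/4$. Put $y'=[y+\xi]$. Comparing $y+\xi$ with $y$, with $y'$, and with sites $p,q\in S$ gives
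$$\begin{gathered}|yy'|\le\|\xi\|+O(\sqrt\varepsilon),\qquad Q(y'-y-\xi)=O(\varepsilon),\\ |y'p|^2-|y'q|^2=|yp|^2-|yq|^2-2Q(\xi,p-q)+O(\varepsilon).\end{gathered} \tag{6}$$

**Lemma 5.** *For any cluster $S$ there are points $v_p\in\mathbb R^d$ with $|v_p-v_q|^2=|pq|^2+O(\varepsilon)$ for $p,q\in S$. Each site has at most $(d+1)50^d$ predecessors, and its weight is at least $5h$ from each of its critical values.*

*Proof.* Move $x_0$ a fraction $\rho_*$ of the way to the center of a maximal simplex containing it, obtaining $y$. By Lemma 1(a), $B(y,r)$ is a Euclidean ball for $r=c_0\rho_*$. It contains the points $[(1-r)y+rp]$. Scale these by $1/r$ and apply Lemma 4 to each pair of sites.

The predecessors of $p$ form a cluster at $p$. Those of radius $\rho_j$ have mutual distances between $\rho_j/4$ and $6\rho_j$, up to $O(\varepsilon)$. A volume bound in $\mathbb R^d$ allows at most $50^d$ of them. So there are at most $N$ critical values, and the weight is at least $\rho_p^2/(2N)\ge5h$ from all of them. □

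### 5.2 Reconstructing the simplicial structure

Consider a fat set of diameter at most 1 with at least two sites. Its Gram matrix has determinant at least $h^{2d}$ and trace at most $d$, so its least eigenvalue is at least $(h^2/d)^d$. Its sum-zero combinations therefore satisfy
$$Q_Y(\xi)\ge2\beta\|\xi\|^2,\qquad Q(\xi)\ge\beta\|\xi\|^2. \tag{7}$$

Put $S(x)=\{p:e_p(x)\le\gamma_0\}$. By Lemma 3, the powers of these sites are negative on $B(x,\gamma_0)$, so the truncation at zero has no effect there. In particular $|xp|\le\sqrt2\rho_p$, and $S(x)$ is a cluster at $x$.

**Lemma 6.** *Every set $S(x)$ is fat. Every simplex of $K$ is a Euclidean simplex of dimension at most $d$, with edges at most 1 and altitudes at least $\sqrt\beta$.*

*Proof.* Suppose $\sigma\cup\{p\}$ is the shortest initial segment of $S(x)$ that is not fat, with $p$ last. Then $\sigma$ is a fat set of predecessors of $p$. Let $a$ be the projection of $p$, let $v$ be the critical value, and put $\xi=p-a$.

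We have $Q_Y(\xi)<h^2$. If $|\sigma|\le d$, this is the definition. If $|\sigma|=d+1$, the opposite inequality would make the Gram determinant of $\sigma\cup\{p\}$ at least $h^{2d+2}$, whereas it is $O(\varepsilon)$ by Lemma 5.

For $q\in\sigma$, orthogonality gives $Q_Y(a-q)=Q_Y(a-q,p-q)\le\|a-q\|$. With (7), this implies $\|\xi\|\le1/\beta$.

Every sum-zero combination $\xi'$ of $\sigma\cup\{p,x\}$ is a multiple of a difference of convex combinations. So $Q(\xi')\ge-O(\varepsilon)\|\xi'\|^2$ by Lemma 4. Cauchy-Schwarz, applied to $Q$ plus an $O(\varepsilon)$ multiple of the standard form, gives $|Q(x-p,\xi)|\le h$. By (2),
$$\sum_q\xi_qe_q(x)=\sum_q\xi_q\pi_q(x)=v-w_p-2Q(x-p,\xi)+O(\varepsilon).$$
The left side has size at most $\gamma_0/\beta=h$. Thus $|v-w_p|\le3h+O(\varepsilon)$, contradicting Lemma 5.

Each simplex of $K$ lies in some $S(x)$, so the second statement follows from (7). □

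A *witnessed pair* $(x,\lambda)$ consists of a point $x\in X$ and a convex combination $\lambda$ of sites $p$ with $e_p(x)\le\sqrt\varepsilon$. These sites span a simplex of $K$, so we also regard $\lambda$ as a point of $K$. Every $x$ occurs in a witnessed pair.

**Lemma 7.** *For every simplex $\sigma$ of $K$ there is a point $x_\sigma$ such that $(x_\sigma,\lambda)$ is witnessed for all $\lambda\in\sigma$.*

*Proof.* Choose $x$ with $e_p(x)\le2\gamma$ for $p\in\sigma$. Put $g_p=e_p(x)$ on $\sigma$, and $g_p=0$ on the rest of $S(x)$. By (7), there is a sum-zero combination $\xi$ of $S(x)$ with $2Q(\xi,p-q)=g_p-g_q$ for all $p,q\in S(x)$. Since $2Q(\xi)=\sum\xi_pg_p\le2\gamma\|\xi\|$, we have $\|\xi\|\le\gamma_0/100$.

Let $x_\sigma=[x+\xi]$. Sites outside $S(x)$ still have positive excess at $x_\sigma$. For $p\in\sigma$ and $q\in S(x)$, (6) gives
$$\pi_p(x_\sigma)-\pi_q(x_\sigma)=g_q-e_q(x)+O(\varepsilon)\le O(\varepsilon).\qquad\square$$

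### 5.3 Reconstructing the metric

Put $\nu=\varepsilon^{1/8}$, $\tau=\gamma/4$ and $\tau_1=\beta\tau/10$. For a witnessed pair and $t\in[\nu,1]$, define
$$\Phi_t(x,\lambda)=[tx+(1-t)\lambda].$$
At $t=1$ this is $x$, while at $t=\nu$ it depends almost only on $\lambda$. We prove two local properties of $\Phi_t$, and then let $t$ decrease.

**Lemma 8.** *If $(x,\lambda)$ and $(x',\lambda')$ are witnessed and $|xx'|\le\tau$, then $\lambda$ and $\lambda'$ lie in a common simplex of $K$, and*
$$|\Phi_t(x,\lambda),\Phi_t(x',\lambda')|^2\ge t^2|xx'|^2+(1-t)^2Q(\lambda-\lambda')-O(\nu^4).$$

*Proof.* All sites involved have excess at most $2\tau$ at $x$, so they span a simplex. Apply Lemma 4 and expand $Q$. By (2), the cross term satisfies
$$2Q(x-x',\lambda-\lambda')=\sum_p(\lambda_p-\lambda'_p)\big(e_p(x')-e_p(x)\big)\ge-2\sqrt\varepsilon.\qquad\square$$

**Lemma 9.** *Suppose $(x,\lambda)$ is witnessed and $|y,\Phi_t(x,\lambda)|\le t\tau_1$. Then some witnessed pair $(x',\lambda')$ satisfies $|xx'|\le\tau/2$ and $|y,\Phi_t(x',\lambda')|\le\nu^2$.*

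*Proof.* We first undo the homotheties. Let $x=y_0,\dots,y_m$ be the stages defining $\Phi_t(x,\lambda)$. Their ratios lie in $[t,1]$ and have product $t$. Put $z_m=y$ and $z_{j-1}=H_{p_j}^{1/t_j}z_j$. By (5) and downward induction,
$$|z_jy_j|\le\frac{t\tau_1+O(\sqrt{\varepsilon/\nu})}{t_{j+1}\cdots t_m}\le2\tau_1 .$$
The first inequality also gives $|p_jz_j|/t_j\le9\rho_{p_j}+2\tau_1$, so each step is defined. Put $z=z_0$. Then $|zx|\le2\tau_1$, and by (5) the point $[tz+(1-t)\lambda]$ is within $O(\sqrt{\varepsilon/\nu})$ of $y$.

The pair $(z,\lambda)$ need not be witnessed, so we correct it. Put $L=(1-t)/t$. Among convex combinations of $S(x)$, let $\lambda'$ minimize
$$\sum_p\lambda'_p\pi_p(z)+L\,Q(\lambda'-\lambda).$$
Put $\xi=L(\lambda-\lambda')$ and $G_p=\pi_p(z)-2Q(\xi,p-\lambda)$. By optimality, every site in the support of $\lambda'$ minimizes $G_p$ over $S(x)$. Hence $\sum\xi_pG_p\ge0$. As $\xi_p$ is positive only on the support of $\lambda$, this gives
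$$2\beta\|\xi\|^2\le2Q(\xi)\le\sum_p\xi_pe_p(z)\le3\tau_1\|\xi\|.$$
So $\|\xi\|\le\tau/6$, and $x'=[z+\xi]$ is within $\tau/2$ of $x$.

By (6), $\pi_p(x')-\pi_q(x')=G_p-G_q+O(\varepsilon)$ on $S(x)$. Other sites have positive excess at $x'$. Thus $(x',\lambda')$ is witnessed.

Finally, $tx'+(1-t)\lambda'$ and $tz+(1-t)\lambda$ differ by $t(x'-z-\xi)$. By (6) and Lemma 4, their barycenters are $O(\sqrt\varepsilon)$ apart. The total error is $O(\nu^{7/2})\le\nu^2$. □

**Lemma 10.** *For every $t\in[\nu,1]$:*

*(i) every point of $X$ is within $\nu^2$ of the image of $\Phi_t$;*

*(ii) if $|\Phi_t(x,\lambda),\Phi_t(x',\lambda')|\le\nu\tau_1$, then $|xx'|\le\tau$.*

*Proof.* Both statements are clear for $t=1$. Assume them for $t$, and let $t'\ge\nu$ satisfy $0\le t-t'\le\nu\tau_1/10$. By Lemma 4, $\Phi_t$ and $\Phi_{t'}$ differ by at most $\nu\tau_1/5$. Every point is then within $t'\tau_1$ of the image of $\Phi_{t'}$, and Lemma 9 restores (i).

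Suppose the hypothesis of (ii) holds at $t'$. Lemma 9 gives $(x'',\lambda'')$ with $|xx''|\le\tau/2$ whose image under $\Phi_{t'}$ is within $\nu^2$ of $\Phi_{t'}(x',\lambda')$. Under $\Phi_t$, the images of $(x'',\lambda'')$ and $(x',\lambda')$ are within $\nu\tau_1$, so $|x''x'|\le\tau$. Lemma 8 at $t'$ improves this to $|x''x'|=O(\nu)\le\tau/2$. Hence $|xx'|\le\tau$.

The bounds do not deteriorate, so we may repeat the step until $t'=\nu$. □

*Proof of Theorems 1 and 2.* Pair $y\in X$ with $\lambda\in K$ if $|y,\Phi_\nu(x,\lambda)|\le\nu^2$ for some witnessed pair $(x,\lambda)$. This is a correspondence, by Lemmas 7 and 10(i). Let $(y,\lambda)$ and $(y',\lambda')$ belong to it.

If $|yy'|\le\nu\tau_1/2$, then Lemmas 10(ii) and 8 give
$$d_K(\lambda,\lambda')\le\frac{|yy'|+O(\nu^2)}{1-\nu}.$$
Thus $K$ is connected, and it is $\sqrt\beta$-thick by Lemma 6. Cutting a shortest path into $O(1/\nu)$ such steps gives
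$$d_K(\lambda,\lambda')\le|yy'|+O(\nu)\quad\text{whenever }|yy'|\le2.$$

Conversely, suppose $\lambda$ and $\lambda'$ lie in a simplex $\sigma$. By (5), replacing their witnesses by $x_\sigma$ moves their images under $\Phi_\nu$ by $O(\nu)$. Lemma 4 then bounds $|yy'|$ by the length of the segment $\lambda\lambda'$ plus $O(\nu)$. Apply Lemma 2 in $K$ with $s=\nu^{1/(d+1)}$ and sum over the segments. This gives
$$|yy'|\le d_K(\lambda,\lambda')+O(s)\quad\text{whenever }d_K(\lambda,\lambda')\le2.$$

We therefore have an $(O(\varepsilon^{1/(8d+8)}),1)$-correspondence. Theorem 3, with thickness $\min(\theta,\sqrt\beta)$, supplies $\phi$.

Each simplex of $X$ contains $O(1)$ sites. Each simplex of $K$ consists of a site and some of its predecessors. With Lemma 5, this bounds the size of $K$.

For the running time, fix $\rho,p,y$ in Definition 4. Each pair $(y',x)$ imposes two quadratic inequalities on $t$. Sorting their $O(n^2)$ roots and sweeping decides whether every $t$ has a valid $y'$. All apex tests thus take $O_d(n^4\log n)$ operations. The other steps take $O_d(n^2)$. □

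## 6. CURVED SIMPLICES AND A LOWER BOUND

Because the noise model is local, curvature can be treated as additional noise. The next theorem covers, for example, compact connected Riemannian manifolds with boundary, and connected spaces glued from finitely many of them along isometric subcomplexes.

**Theorem 4 (Curved Complexes).** *Let $X$ be a finite connected simplicial complex of dimension $d\ge1$, with a Lipschitz Riemannian metric on each closed simplex, the metrics agreeing on common faces. There are $\theta,C_1,C_2>0$, depending on $X$, such that the following holds for all sufficiently small $\varepsilon$. On any finite $(\varepsilon,2\sqrt\varepsilon)$-approximation of $X$, Algorithm 1 with $b=\sqrt\varepsilon$ and noise parameter $C_1\varepsilon$ returns a complex that is $(1+C_2\varepsilon^{\alpha/2})$-bi-Lipschitz homeomorphic to $X$.*

*Proof.* We flatten by subdivision, as in [18]. The edgewise subdivision of order $m$ [12] cuts each simplex into translates of at most $d!$ fixed simplices scaled by $1/m$. Give each new edge its Riemannian length.

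On a small simplex, these lengths agree within a factor $1+O_X(1/m)$ with those of the metric frozen at one vertex. For large $m$ they therefore define a Euclidean complex $X_m$, and the identity $X\to X_m$ is $(1+O_X(1/m))$-bi-Lipschitz. For some $L$ independent of $m$, the edges of $X_m$ are at most $L/m$ and its altitudes are at least $1/(Lm)$.

Take $m=\lceil L/\sqrt\varepsilon\rceil$. Then $X_m$ is $(1/(2L^2),b)$-thick, and the data is an $(O_X(\varepsilon),b)$-approximation of it. Apply Theorem 2. □

For $d\ge2$, no algorithm can achieve $\alpha>1/2$ in Theorem 2.

**Theorem 5.** *There are absolute $\theta,b,c>0$ such that, for every small $\varepsilon$, some two $(\theta,b)$-thick 2-complexes have a common finite $(\varepsilon,\infty)$-approximation but are not $(1+c\sqrt\varepsilon)$-bi-Lipschitz homeomorphic.*

*Proof.* Slit the plane along the positive $x$-axis and insert a wedge $V$ of angle $\eta$. Define a map $F$ of this cone onto itself. It translates the upper and lower half-planes by $(-\eta,0)$ and moves points of $V$ radially inward by $\eta$. A point of $V$ at radius $r<\eta$ goes to $(r-\eta,0)$.

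The three pieces and their images are convex. On each piece $F$ changes distances by $O(\eta^2)$, and its fibers have diameter $O(\eta^2)$. Cutting shortest paths into at most three subarcs shows that $F$ changes all distances by $O(\eta^2)$.

Let $X$ be the convex quadrilateral with corners $(\pm1,\pm1)$, with a unit segment attached at $(-1,0)$. Build $X'$ in the same way on the images of these five points. Joining the apex to the five points gives thick triangulations. Along each side, $F$ is within $O(\eta^2)$ of a translation, so it induces a correspondence of error $O(\eta^2)$ between $X$ and $X'$. A fine net of $X$ approximates both.

An $L$-bi-Lipschitz homeomorphism must match the attachment points of the segments. If it also matches the apices, then $L\ge1+\eta$. Otherwise, comparing areas of small balls at the apex and at its image gives $L^4\ge1+\eta/(2\pi)$. Take $\eta$ to be a small multiple of $\sqrt\varepsilon$. □

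## 7. CONCLUSION AND FUTURE WORK

Sufficiently accurate local distances determine a thick Euclidean complex up to an almost isometric homeomorphism, and a representative can be computed in polynomial time in each fixed dimension. The result is theoretical: our noise threshold is far too small for practice, and we report no experiments.

The best exponent $\alpha$ remains open, as does whether the homeomorphism can always be taken piecewise linear. It would also be interesting to treat cusps, and cones over curved links, which our hypotheses exclude.

## 8. REFERENCES

[1] M. Aanjaneya, F. Chazal, D. Chen, M. Glisse, L. Guibas, and D. Morozov. Metric graph reconstruction from noisy data. *Proc. 27th Symposium on Computational Geometry*, 2011.

[2] P. Bendich, S. Mukherjee, and B. Wang. Towards stratification learning through homology inference. arXiv:1008.3572.

[3] J.-D. Boissonnat, R. Dyer, A. Ghosh, and S. Oudot. Only distances are required to reconstruct submanifolds. *Comput. Geom.*, 66, 2017.

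[4] Y. Bokor Bleile. Towards stratified space learning: 2-complexes. arXiv:2305.02724.

[5] M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[6] F. Chazal, D. Cohen-Steiner, and A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.*, 41, 2009.

[7] F. Chazal, R. Huang, and J. Sun. Gromov-Hausdorff approximation of filamentary structures using Reeb-type graphs. *Discrete Comput. Geom.*, 53, 2015.

[8] S.-W. Cheng, T. Dey, H. Edelsbrunner, M. Facello, and S.-H. Teng. Sliver exudation. *J. ACM*, 47, 2000.

[9] S.-W. Cheng, T. Dey, and E. Ramos. Delaunay refinement for piecewise smooth complexes. *Discrete Comput. Geom.*, 43, 2010.

[10] V. de Silva and G. Carlsson. Topological estimation using witness complexes. *Symposium on Point-Based Graphics*, 2004.

[11] H. Edelsbrunner. Deformable smooth surface design. *Discrete Comput. Geom.*, 21, 1999.

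[12] H. Edelsbrunner and D. Grayson. Edgewise subdivision of a simplex. *Discrete Comput. Geom.*, 24, 2000.

[13] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, and H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. *Found. Comput. Math.*, 20, 2020.

[14] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 2007.

[15] V. Kapovitch. Perelman's stability theorem. *Surveys in Differential Geometry*, 11, 2007.

[16] N. Lebedeva and A. Petrunin. Local characterization of polyhedral spaces. arXiv:1402.6670.

[17] F. Lecci, A. Rinaldo, and L. Wasserman. Statistical analysis of metric graph reconstruction. *J. Mach. Learn. Res.*, 15, 2014.

[18] U. Lim, O. Bobrowski, and P. Skraba. Universal topological statistics on triangulated singular spaces. arXiv:2607.27535.

[19] T. Mäder and L. Waas. From samples to persistent stratified homotopy types. arXiv:2206.08926.

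[20] L. Siebenmann. Deformation of homeomorphisms on stratified sets. *Comment. Math. Helv.*, 47, 1972.

[21] P. Tukia and J. Väisälä. Extension of embeddings close to isometries or similarities. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 9, 1984.

[22] Compactness and bi-Lipschitz stability of Alexandrov spaces. arXiv:2612.29362.

[23] Homotopy stability and Vietoris-Rips reconstruction for spaces with centers. arXiv:2612.46767.

## APPENDIX

## A. STABILITY OF THICK COMPLEXES

We start with a map that is accurate at one scale, and modify it until it is accurate at all scales. Maps need not be continuous. Throughout, $\delta$ is below a small constant. The symbol $\delta'$ denotes a bound $C\delta^a$, with $a>0$ depending only on $d$, and may change from line to line.

### A.1 Regular maps

*Definition 6.* Let $f$ be a map between complete geodesic spaces. A ball $B(x,r)$, with $r>0$, is *$\delta$-good* if $f$ changes distances within it by at most $\delta r$, and every point of $B(f(x),r)$ is within $\delta r$ of $f(B(x,r))$.

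Let $s\ge0$ be a 1-Lipschitz function. The map is *$(\delta,s)$-regular on $B(x_0,R)$* if $s\le R$ on this ball, and $B(x,r)$ is $\delta$-good whenever $x\in B(x_0,R)$ and $s(x)\le r\le R$.

A *refinement* of $f$ on a ball is a map $g$ that is $(\delta',0)$-regular on that ball and satisfies $|f(x)g(x)|\le\delta's(x)$ everywhere.

Regularity depends only on the values on the doubled ball, so we may always put $g=f$ outside it. We use four elementary facts.

**(F1)** If $B(x,r)$ is $\delta$-good and $|xy|+r'\le r$, then $B(y,r')$ is $O(\delta r/r')$-good. Indeed, points that overshoot a ball by $O(\delta r)$ can be moved back along geodesics. Consequently we may divide $s$ by a constant, and then shrink $R$ by that constant, at the cost of replacing $\delta$ by $O(\delta)$.

**(F2)** Moving the values of $f$ by at most $\eta r$ on a $\delta$-good ball of radius $r$ leaves it $O(\delta+\eta)$-good.

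**(F3)** A map $g$ that is $(\delta,0)$-regular on $B(x,R)$ is $(1+O(\delta))$-bi-Lipschitz on $B(x,R/2)$, and the image of this ball contains $B(g(x),R/3)$. For the first claim use the balls $B(y,|yz|)$. For the second, successive approximate preimages reduce the error by a factor $\delta$ and converge. Hence $g^{-1}$ is $(O(\delta),0)$-regular on $B(g(x),R/10)$. We may use such maps as changes of coordinates on either side of $f$. This preserves regularity and the existence of refinements, up to constant factors in the radii, in $s$, and in the sum of the errors.

**(F4)** Suppose a map $\varphi$ from a ball $B(0,r)\subset\mathbb R^k$ to $\mathbb R^l$, with $l\ge k$, changes distances by at most $\delta r$. Then it is within $O(\sqrt\delta\,r)$ of an affine isometric embedding. To see this, normalize $\varphi(0)=0$. Inner products are preserved up to $O(\delta r^2)$. So the vectors $v_i=\varphi(re_i)/r$ are orthonormal up to $O(\delta)$, and $|\varphi(u)-\sum u_iv_i|^2=O(\delta r^2)$.

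**Proposition $P_k$.** *There is a constant $\epsilon_k$ with the following property. If $f$ is a map between models of rank at least $k$, and is $(\delta,s)$-regular on $B(x_0,R)$, then $f$ has a refinement on $B(x_0,\epsilon_kR)$.*

We prove this by downward induction on $k$. The statement $P_{d+1}$ is vacuous. Allowing a variable scale $s$ is what makes local refinements easy to combine.

**Lemma 11 (Patching).** *Assume $P_k$. Suppose $s\le R$ on a set $U$, and $B(x,r)$ is $\delta$-good for $f$ whenever $x\in U$ and $s(x)\le r\le R$. Let sets $A_i$, points $x_i\in A_i$ and radii $r_i\le R$ satisfy:*

1. *$\operatorname{diam}A_i\le\epsilon_kr_i/2$, $B(x_i,r_i)\subset U$, and $s\le r_i$ on $B(x_i,r_i)$;*
2. *$B(x_i,4r_i)$ and $B(f(x_i),4r_i)$ are isometric to balls in models of rank at least $k$;*
3. *the sets have at most $2d+4$ colors, and the $cr_i$-neighborhoods $N_i$ of the sets of one color are disjoint, where $c\le\epsilon_k/4$ is a constant.*

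*Then there is a map $g$ within $\delta's$ of $f$ for which $B(x,r)$ is $\delta'$-good whenever $x\in U$ and $\min(s(x),\operatorname{dist}(x,\bigcup A_i))\le r\le R$.*

*Proof.* For each set of the first color, $P_k$ gives a refinement $g_i$ on $B(x_i,\epsilon_kr_i)$. Let $f^*$ equal $g_i$ on $N_i$ and $f$ elsewhere. Let $s^*$ be the minimum of $s$ and the distance to the sets of this color. Then $f^*$ is within $\delta's$ of $f$.

Consider $B(x,r)$ with $x\in U$ and $s^*(x)\le r\le R$. If $s(x)=O(r)$, this ball is $\delta'$-good for $f^*$ by (F1) and (F2). This covers the case $r\ge s(x)$.

Otherwise $\operatorname{dist}(x,A_i)\le2r$ for some set of the first color. If $3r\ge cr_i$, then again $s(x)\le r_i+2r=O(r)$. If $3r<cr_i$, the ball lies in $N_i$, where it is good for $g_i$.

Repeat with $f^*,s^*$ and the next color. The scale function only decreases. The images of the $x_i$ move by at most $\delta'r_i$, so the same balls in models remain available. The number of rounds depends only on $d$. □

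### A.2 Refining along an axis

**Lemma 12 (Coning).** *Assume $P_{k+1}$. Let $M=\mathbb R^k\times Z$ have rank $k$. Let $M'=\mathbb R^k\times Z'$ have rank at least $k$, with any further Euclidean factor included in the cone $Z'$. Suppose $f:M\to M'$ is $(\delta,s)$-regular on $B(o,1)$, and $f(u,0)$ is within $\delta s(u,0)$ of $(u,0)$ for $|u|\le1$. Then $f$ has a refinement on $B(o,1/80)$.*

*Proof.* By (F1), assume $s\le1/1000$ on $B(o,1)$. Write $f=(f_1,f_2)$ and $a(u)=s(u,0)/2$, and let $|z|$ denote distance to the apex. For $|u|,|z|\le1/5$,
$$|f_1(u,z)-u|+\big||f_2(u,z)|-|z|\big|=O(\delta r),\qquad r=|z|+a(u). \tag{8}$$
Indeed, the squared distances from $f(u,z)$ to $(u,0)$ and to $(u+re_i,0)$ agree with those from $(u,z)$ up to $O(\delta r^2)$. Subtracting them bounds the first term. The distance to $(u,0)$ then bounds the second.

Next let $|u|\le1/10$ and $a=a(u)>0$. If $u',u''$ are within $a$ of $u$, $|z|\le2a$, and $t\in[0,1]$, then
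$$|f_2(u'',tz),\ t f_2(u',z)|=O(\sqrt\delta\,a). \tag{9}$$
To see this, use (8) and the goodness of $B((u,0),3a)$. Up to $O(\delta a^2)$, the points $f_2(u'',tz)$ and $f_2(u',z)$ have squared norms $t^2|z|^2$ and $|z|^2$, and squared distance $(1-t)^2|z|^2$. Substituting into (1) in $Z'$ gives (9).

We now replace $f$ near the axis by a cone. For $|u|\le1/10$, put $\tilde f(u,0)=(u,0)$ and
$$\tilde f(u,z)=\Big(u,\ \frac{|z|}{a(u)}\,f_2\Big(u,\frac{a(u)}{|z|}z\Big)\Big)\qquad\text{if }0<|z|<a(u).$$
Elsewhere put $\tilde f=f$. Since $s\ge a(u)$ on the modified region, (8) and (9) show that $\tilde f$ is within $O(\sqrt\delta)s$ of $f$.

We claim that $\tilde f$ is $(O(\sqrt\delta),\tilde s)$-regular on $B(o,1/40)$, where $\tilde s=\min(s,|z|)$. Let $x=(u,z)$ and $r\ge\tilde s(x)$. If $r\ge s(x)/1000$, apply (F1) and (F2). Otherwise $|z|\le r\le a/400$, where $a=a(u)$.

Let $D$ be the homothety of ratio $L=a/(10r)$ about $(u,0)$, in either model. By (F1), $D(B(x,r))$ is $O(\delta)$-good for $f$. So $B(x,r)$ is $O(\delta)$-good for $D^{-1}fD$.

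For $y=(u',z')\in B(x,r)$, write $Dy=(u'',Lz')$. If $z'\ne0$, apply (8), and apply (9) to the point $a(u')z'/|z'|$ with $t=L|z'|/a(u')\le1$. This shows that $D\tilde f(y)$ is within $O(\sqrt\delta\,a)$ of $f(Dy)$. If $z'=0$, (8) alone gives this. Hence $\tilde f$ is within $O(\sqrt\delta\,r)$ of $D^{-1}fD$ on $B(x,r)$, and (F2) proves the claim.

It remains to refine off the axis. There (8) shows that $\tilde f(u,z)$ is at least $|z|/2$ from $\mathbb R^k\times\{0\}$. Cut the part of $B(o,1/80)$ off the axis into layers $2^{-m-1}<|z|\le2^{-m}$. In layer $m$, take $r_i$ to be a small constant times $2^{-m}$, and cover the layer using Lemma 1(c). Color each set by its color in that lemma and by the parity of $m$.

Condition 2 of Lemma 11 holds with rank $k+1$, by Lemma 1(b) or because $M'$ already has that rank. Condition 1 holds after dividing $\tilde s$ by a constant. Apply Lemma 11 with $U=B(o,1/40)$. Since $\tilde s=0$ on the axis, the resulting map is a refinement on all of $B(o,1/80)$. □

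The next lemma removes faint singularities. Call a model of rank $k$ *$\delta$-degenerate* if some ball centered on its axis is $\delta$-good for a map into a model of rank at least $k+1$. By translating and rescaling, we may take this ball to be $B(o,1)$.

**Lemma 13.** *Assume $P_{k+1}$. If a model $M$ of rank $k$ is $\delta$-degenerate, then some map from $M$ to a model of rank at least $k+1$ is $(\delta',0)$-regular on $B(o,10)$.*

*Proof.* Let $B(o,1)$ be $\delta$-good for $F:M\to M'$, where $M'$ has rank at least $k+1$. Suppose an axis point $q\in B(o,1/2)$ is sent farther than $\sqrt\delta$ from the axis of $M'$. By (F1) and Lemma 1(b), $B(q,c_0\sqrt\delta/2)$ is then $O(\sqrt\delta)$-good for a map into a model of still higher rank. Rescale and start again with that map. This can happen at most $d$ times.

We may therefore assume that the axis points in $B(o,1/2)$ are sent within $\delta'$ of the axis of $M'$. By (F4), we can write $M'=\mathbb R^k\times Z'$ so that $F(u,0)$ is within $\delta'$ of $(u,0)$ for $|u|\le1/2$. By (F1), $F$ is $(\delta',s)$-regular on $B(o,1/4)$ with $s\equiv1/4$. Apply Lemma 12, and enlarge the resulting ball using homotheties of the two models. □

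### A.3 The induction

*Proof of $P_k$ from $P_{k+1}$.* Let $f:M\to M'$. Rescale so that $R=1$, and use (F1) to make $s$ smaller than a small constant on $B(x_0,1)$. Let $c_1$ be a sufficiently small constant.

*Case 1: $M$ has rank $k$, is not $\sqrt\delta$-degenerate, and its axis meets $B(x_0,c_1)$.*

Place $o$ at such an axis point. The model $M'$ has rank $k$, since otherwise $f$ would make $M$ degenerate.

Let $q\in B(o,1/2)$ be an axis point, and let $r>0$ satisfy $s(q)\le r\le1$. Suppose $f(q)$ is at least $C\sqrt\delta\,r$ from the axis of $M'$. By (F1) and Lemma 1(b), the ball $B(q,c_0C\sqrt\delta\,r/2)$ is $O(\sqrt\delta/C)$-good for a map into a model of rank $k+1$. For a large constant $C$ this is impossible. Letting $r$ decrease to $s(q)$, we find that $f(q)$ is within $O(\sqrt\delta)s(q)$ of the axis.

Write $s(u)=s(u,0)$ and $\varphi(u)=f_1(u,0)$. It follows that $\varphi$ changes distances by at most $\delta'r$ on each ball $B(u,r)\subset B(0,1/2)\subset\mathbb R^k$ with $r\ge s(u)$. We next smooth $\varphi$.

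Choose a maximal family of points $u_i\in B(0,1/4)$ with $s(u_i)>0$ whose balls $B(u_i,s(u_i)/100)$ are disjoint. As $s$ is 1-Lipschitz, the balls of radii $s(u_i)/20$ cover $\{s>0\}\cap B(0,1/4)$. Those of radii $s(u_i)/10$ have bounded overlap, and support a partition of unity $\chi_i$ on this set with Lipschitz constants $O(1/s(u_i))$. By (F4), choose isometries $I_i$ of $\mathbb R^k$ within $\delta's(u_i)$ of $\varphi$ on $B(u_i,s(u_i))$. Put
$$\psi=\sum_i\chi_iI_i\ \text{ where }s>0,\qquad \psi=\varphi\ \text{ where }s=0.$$
Then $|\psi-\varphi|\le\delta's$.

Let $u,v\in B(0,1/10)$. If $s(u)>0$, the isometries used on $B(u,s(u)/10)$ differ there by at most $\delta's(u)$, so their linear parts differ by at most $\delta'$. On that ball, $\psi$ is therefore an isometry plus a $\delta'$-Lipschitz map. If instead $|u-v|\ge s(u)/10$, then $\psi$ changes $|u-v|$ by at most $\delta'|u-v|$, because it is close to $\varphi$. So $\psi$ is $(1+\delta')$-bi-Lipschitz on $B(0,1/10)$. By invariance of domain, its image contains $B(\psi(0),1/20)$.

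The map $(\psi^{-1}\times\mathrm{id})\circ f$ now satisfies the hypotheses of Lemma 12, with error $\delta'$, on a ball of constant radius about $o$. Refine it and compose with $\psi\times\mathrm{id}$. If $c_1$ is small enough, this refines $f$ on $B(x_0,c_1)$.

*Case 2: all other situations.*

A ball of constant radius about $x_0$ has a $(\delta',0)$-regular map into a model of rank at least $k+1$. This map is the identity if $M$ has rank above $k$. It comes from Lemma 1(b) if the axis misses $B(x_0,c_1)$, and from Lemma 13 otherwise. By (F3), we may thus assume that $M$ has rank at least $k+1$, with error $\delta'$. Rescale again so that $R=1$.

If $M'$ has rank above $k$, apply $P_{k+1}$. If its axis misses $B(f(x_0),1/4)$, shrink the ball, use Lemma 1(b), and apply $P_{k+1}$.

Otherwise let $q'$ be an axis point in $B(f(x_0),1/4)$. Choosing approximate preimages under $f$ defines a map $M'\to M$ for which $B(q',1/4)$ is $\delta'$-good. So $M'$ is $\delta'$-degenerate. By Lemma 13 and (F3), we may replace it too by a model of rank at least $k+1$, and apply $P_{k+1}$. □

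*Proof of Theorem 3.* Let $f(x)$ be a partner of $x$. Put $R=c_0/4$ and $s\equiv R$. Every ball of radius $R$ is $O(\delta)$-good for $f$. Cover $X$ using Lemma 1(c), and take $r_i=R$. By Lemma 1(a), Lemma 11 applies with $k=0$ and $U=X$. It gives a map $g$ within $\delta'$ of $f$ for which all balls of radius at most $R$ are $\delta'$-good.

By (F3), $g$ is $(1+\delta')$-bi-Lipschitz on every ball of radius $R/2$. Its image contains the $R/3$-neighborhood of itself, so $g$ is onto, since $X'$ is connected. If $g(x)=g(y)$, then $|f(x)f(y)|\le\delta'$. Hence $|xy|\le\delta'<R/2$, which forces $x=y$.

Thus $g$ is a homeomorphism, and both $g$ and $g^{-1}$ are locally $(1+\delta')$-Lipschitz. Since $X$ and $X'$ are path metric spaces, the same bounds hold globally. □
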